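\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ch}{\mathsf{C}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{The exact order of collocated linear time-invariant controllers needed to stabilize $2\times2$ hyperbolic systems with constant cross-couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
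In this paper, we determine exactly how many states a linear time-invariant controller needs in order to stabilize two counter-propagating transport equations with constant velocities and constant cross-couplings, when the input and the measurement are at the same boundary. A stabilizing controller of order $n$ exists if and only if an explicit Wronskian of $2\lfloor n/2\rfloor+1$ elementary functions has no zero in $(0,1]$. In particular, the least order is always even. Necessity is obtained from the sign changes of an imaginary part along the imaginary axis, combined with a moment inequality. Sufficiency is obtained by assigning a root of high multiplicity. For the example of Bastin and Coron, the critical length $\pi$ of proportional feedback becomes the first term of a sequence $\pi,\ 4.60\ldots,\ 6.02\ldots,\ \dots$ of exact critical lengths. When the product of the couplings is nonnegative, we also find the growth of the least order up to a logarithmic term. It is governed by the Laplace limit constant $0.6627\ldots$
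\end{abstract}

\section{Introduction}

Pairs of coupled transport equations describe open channels, pipelines, transmission lines, and road traffic, and they are usually controlled from one end of the domain \cite{BC}. Two kinds of boundary feedback are well understood. The first is proportional feedback, which has no internal state. For a given gain and continuous in-domain couplings, Balogoun, Auriol, Boussaada, and Mazanti \cite{BABM} characterize closed-loop stability by adapting the root counting formula of St\'ep\'an and Hassard \cite{Stepan,Hassard}. The second is backstepping output feedback \cite{VKC}, which handles couplings of any size but contains a copy of the partial differential equation (PDE). Recent infinite-dimensional designs can be found in \cite{BAB,FP}.

Proportional feedback does not always suffice. Bastin and Coron \cite[Section~5.6]{BC} gave a system, with coupling $c$ on an interval of length $L$, that no gain stabilizes when $cL>\pi$. Huang, Wang, and Zhou \cite{HWZ} proved that $\pi$ is the exact threshold, and computed the threshold for arbitrary constant cross-couplings with unit reflection at the uncontrolled end. Beyond it, the controller must have memory. Finite-dimensional stabilizing controllers have been constructed for several classes of infinite-dimensional systems \cite{AN,BLV,XCFS}, but these constructions do not identify the orders for which stabilization is impossible. For coupled hyperbolic systems, the only order for which we know of an exact answer in the literature is $n=0$.

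A natural tool for low-order design is partial pole placement, in which one assigns a multiple root and proves that it is the rightmost one \cite{BMN}. It is observed in \cite{BABM} that the usual dominance argument becomes hard to carry out for coupled PDEs. Moreover, dominance only shows that one particular controller works. To find the least order, one must also rule out every other controller.

In this paper, we answer the question for every order $n$ and for all systems of the form studied in \cite{BABM} whose coefficients are constant. The controllers are linear and time-invariant, and they measure the outgoing wave at the controlled boundary. Theorem~\ref{thm:main} states that order $n$ suffices if and only if an explicit Wronskian $\W_{\lfloor n/2\rfloor}$ has no zero in $(0,1]$. For the Bastin--Coron example, this means that $cL$ is smaller than the first positive zero of the Wronskian of
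\[
\sin x,\quad x\cos x,\quad x^2\sin x,\quad\dots,\quad x^{2\lfloor n/2\rfloor}\sin x .
\]
The least order for that example is $cL/\Lambda+O(\ln cL)$ as $cL\to\infty$, where $\Lambda=0.6627\ldots$

Several of our tools are classical. Lemma~\ref{lem:identity} is an identity of Bernstein--Szeg\H{o} type, familiar in the theory of de Branges spaces \cite{dB}. The recursion \eqref{eq:rec} is the double commutation method \cite{GT}, whose link with Wronskians is a confluent form of Crum's formula \cite{Crum}. The proof of Proposition~\ref{prop:reduction} uses a Hermite--Biehler argument. The step that makes the necessary and the sufficient conditions coincide is the moment inequality of Lemma~\ref{lem:moments}.

Section~\ref{sec:problem} states the problem and reduces it to a question about a family of entire functions. Section~\ref{sec:main} answers that question and deduces the stabilization criterion. Section~\ref{sec:comparison} compares the criterion with earlier ones, Section~\ref{sec:growth} studies the growth of the least order, and Section~\ref{sec:conclusion} lists what remains open.

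\paragraph*{Notation} An entire function is \emph{real} if it is real on $\R$, and \emph{Hurwitz} if it has no zero with $\real z\ge0$. For functions of $(x,E)$, a prime is a derivative in $x$. We write $x_+=\max(x,0)$, and $J_\nu$, $I_\nu$ for the Bessel and modified Bessel functions of the first kind. A polynomial of negative degree is zero.

\section{Problem description}\label{sec:problem}

\subsection{System under consideration}

Let $\lambda,\mu>0$ and $\sigma^+,\sigma^-,q\in\R$ be constants. For $t>0$ and $x\in[0,1]$, we consider
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
&u_t+\lambda u_x=\sigma^+v, &\qquad& u(t,0)=q\,v(t,0),\\
&v_t-\mu v_x=\sigma^-u, && v(t,1)=U(t).
\end{aligned}\right.
\end{equation}
A \emph{controller of order $n$} is a system
\begin{equation}\label{eq:ctrl}
\dot X(t)=AX(t)+Bu(t,1),\qquad U(t)=CX(t)+\rho\,u(t,1),\qquad X(t)\in\R^n,
\end{equation}
with constant real coefficients. For $n=0$, the closed loop is the system of \cite{BABM} with constant couplings. In general, it generates a strongly continuous semigroup on $L^2(0,1)^2\times\R^n$. This follows from the Lumer--Phillips theorem, with a weight on $u$ that is large at $x=1$ and a weight on $v$ that is large at $x=0$. The controller is \emph{stabilizing} if this semigroup is exponentially stable. We denote by $n_*$ the least order of a stabilizing controller.

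\subsection{Objective and methodology}

We wish to compute $n_*$ from the coefficients of \eqref{eq:pde}. Set
\[
\tau=\frac1\lambda+\frac1\mu,\qquad \alpha=\frac{\sigma^+}{\lambda},\qquad \beta=\frac{\sigma^-}{\mu},\qquad R=\alpha\beta,
\]
and, when $q\neq0$,
\[
\theta=\frac12\Bigl(\frac\alpha q+q\beta\Bigr),\qquad h=\frac12\Bigl(\frac\alpha q-q\beta\Bigr),\qquad\text{so that}\quad\theta^2=R+h^2.
\]
We speak of the \emph{Robin case} if $q\ne0$ and $\theta>0$, and of the \emph{Dirichlet case} otherwise. We put $d=0$ in the Robin case and $d=1$ in the Dirichlet case. With $\kappa^2=-E-R$, define
\[
\varphi(x,E)=\frac{\sinh\kappa x}{\kappa}\quad\text{(Dirichlet)},\qquad
\varphi(x,E)=\cosh\kappa x+h\,\frac{\sinh\kappa x}{\kappa}\quad\text{(Robin)}.
\]
This function is entire in $E$ and solves $-\varphi''-R\varphi=E\varphi$. Our criterion involves the elementary functions
\begin{equation}\label{eq:wronskian}
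\W_j(x)=\det\bigl(\partial_x^k\partial_E^l\varphi(x,0)\bigr)_{0\le k,l\le 2j},\qquad j\ge0.
\end{equation}
We first express the closed-loop characteristic function through $\varphi$. We then show that a zero of $\W_j$ in $(0,1]$ gives a single certificate that excludes all controllers of order at most $2j+1$. If there is no such zero, we construct a controller of order $2j$.

\subsection{Equivalent scalar problem}

We rescale the Laplace variable $s$ by $z=\tau s/2$ and take $E=-z^2$, so that $\kappa^2=z^2-R$. For large $|z|$ we use the branch $\kappa=z+O(1/z)$. The functions $\ch=\cosh\kappa$ and $\sh=\sinh\kappa/\kappa$ are entire in $z$. To the controller \eqref{eq:ctrl} we associate the polynomials
\[
D(z)=\det(zI-\tau A/2),\qquad N(z)=D(z)\bigl(\rho+C(sI-A)^{-1}B\bigr).
\]
Every real pair $(D,N)$ with $D$ monic of degree $n$ and $\deg N\le n$ arises in this way, and $\rho$ is the coefficient of $z^n$ in $N$.

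\begin{lemma}\label{lem:char}
The controller \eqref{eq:ctrl} is stabilizing if and only if $|q\rho|<1$ and the function
\[
\Delta(z)=D(z)\bigl(\ch+(z-q\beta)\sh\bigr)-N(z)\bigl(q\ch+(\alpha-qz)\sh\bigr)
\]
is Hurwitz.
\end{lemma}

\begin{proof}
After removal of the factor $\exp\bigl(sx(\mu^{-1}-\lambda^{-1})/2\bigr)$, the eigenvalue equations read $u'=-zu+\alpha v$, $v'=zv-\beta u$. The square of their matrix is $\kappa^2I$. Hence the solution starting from $(q,1)$ equals $(q\ch+(\alpha-qz)\sh,\ \ch+(z-q\beta)\sh)$ at $x=1$. By variation of constants, the resolvent equation reduces to a linear system for $(v(0),X)$ whose determinant is $\Delta$ times a nonvanishing function. The spectrum thus consists of eigenvalues and corresponds to the zeros of $\Delta$. In every vertical strip,
\[
\Delta(z)/D(z)=\e^{z}-q\rho\,\e^{-z}+O(1/|z|).
\]
If $|q\rho|\ge1$, Rouch\'e's theorem gives zeros whose real parts tend to $\frac12\ln|q\rho|\ge0$. Both conditions are therefore necessary. If they hold, the fundamental matrix and the inverse of the linear system are bounded in each strip $0\le\real s\le s_0$, and so is the resolvent. For $s_0$ large, the resolvent is bounded in $\real s\ge s_0$ by the Hille--Yosida estimate. On a Hilbert space, a bounded resolvent in $\real s\geq0$ implies exponential stability \cite{Pruss}.
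\end{proof}

Put $a(z)=\varphi'(1,-z^2)$ and $b(z)=\varphi(1,-z^2)$. Let $\F_n$ be the set of functions
\[
f(z)=p(z)a(z)+r(z)b(z),
\]
where $p$ and $r$ are real polynomials of degrees $n$ and $n+1$, with positive leading coefficients $p_n$ and $r_{n+1}$. For $x\in[0,1]$ and $|z|\to\infty$,
\begin{equation}\label{eq:upper}
\varphi(x,-z^2)=O\bigl(|z|^{-d}\e^{x|\real z|}\bigr),\qquad
\varphi'(x,-z^2)=O\bigl(|z|^{1-d}\e^{x|\real z|}\bigr).
\end{equation}
In $\real z\ge0$ we have $2\e^{-z}z^{d-n-1}f(z)=p_n+r_{n+1}\pm(p_n-r_{n+1})\e^{-2z}+O(1/|z|)$. Hence, for some $c>0$,
\begin{equation}\label{eq:lower}
|f(z)|\ge c\,|z|^{n+1-d}\e^{\real z}\qquad\text{if }\real z\ge0\text{ and }|z|\ge1/c.
\end{equation}
The constant is locally uniform in the coefficients of $p$ and $r$. In particular, being Hurwitz is an open condition in $\F_n$.

\begin{proposition}\label{prop:reduction}
A stabilizing controller of order $n$ exists if and only if $\F_n$ contains a Hurwitz function.
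\end{proposition}

\begin{proof}
\emph{Step 1: closed loops as elements of $\F_n$.} If $q=0$, then $\Delta=Da+(zD-\alpha N)b\in\F_n$. If moreover $\alpha\ne0$, we obtain in this way, up to a positive factor, all elements of $\F_n$ such that
\begin{equation}\label{eq:c1}
p_n=r_{n+1}.
\end{equation}
If $q\ne0$, set $D_\pm=D\pm qN$. Then $\Delta=D_-(\ch+h\sh)+(z-\theta)D_+\sh$. The controllers with $|q\rho|<1$ give, up to a common positive factor, exactly the pairs $D_\pm$ of degree $n$ with positive leading coefficients. In the Robin case, $a-hb=(z^2-\theta^2)\sh$. Therefore
\begin{align*}
\Delta&=D_-\,a+\bigl(hD_-+(z-\theta)D_+\bigr)b&&\text{(Dirichlet)},\\
(z+\theta)\Delta&=D_+\,a+\bigl(-hD_++(z+\theta)D_-\bigr)b&&\text{(Robin)}.
\end{align*}
Up to a positive factor, these are exactly the elements of $\F_n$ such that
\begin{equation}\label{eq:c2}
\mathcal L(p,r):=r(z_0)-h_0\,p(z_0)=0,\qquad z_0=-|\theta|,
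\end{equation}
where $h_0=h$ in the Dirichlet case and $h_0=-h$ in the Robin case. With Lemma~\ref{lem:char}, this proves necessity.

\emph{Step 2: two degenerate cases.} If $q=\alpha=0$, then $U=0$ gives $\Delta=\e^z$. If $q\neq0$ and $\theta=0$, then for $U=0$ the energy $\int_0^1\bigl(|u|^2/(\lambda q^2)+|v|^2/\mu\bigr)\diff x$ has derivative $-|u(t,1)|^2/q^2$. An eigenfunction with $\real s\ge0$ would then satisfy $u(1)=v(1)=0$, which is impossible. In both cases $U=0$ is stabilizing, and adding decoupled stable states gives stabilizing controllers of every order.

\emph{Step 3: removal of the constraint.} In the other cases, let $f\in\F_n$ be Hurwitz. We must find a Hurwitz element of $\F_n$ satisfying \eqref{eq:c1} or \eqref{eq:c2}, where now $z_0<0$. Write $f=f_0+zf_1$ with $f_0,f_1$ even, and likewise $p=p^{(0)}+zp^{(1)}$ and $r=r^{(0)}+zr^{(1)}$. For $c_0\ge0$ and $c_1>0$, let
\[
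\hat f=f_0+(c_0+c_1z)f_1 .
\]
Then $\hat f\in\F_n$: one of the two leading coefficients is multiplied by $c_1$ and the other is unchanged.

We claim that $\hat f$ is Hurwitz. By \eqref{eq:upper} and \eqref{eq:lower}, $f(-z)/f(z)$ is holomorphic and bounded in $\real z\ge0$, with modulus one on the imaginary axis. Its modulus is thus at most one, which means that $\real(f_0\,\overline{zf_1})\ge0$ in $\real z\geq0$. At a zero of $\hat f$, this real part equals $-(c_0\real z+c_1|z|^2)|f_1|^2$. A zero $z\ne0$ with $\real z\ge0$ would therefore give $f_1(z)=f_0(z)=0$, contradicting $f(z)\neq0$. Letting $z\downarrow0$ in the inequality gives $f_0(0)f_1(0)\ge0$. Since $f_0(0)\neq0$, we also get $\hat f(0)\ne0$.

Condition \eqref{eq:c1} is met by choosing $c_1$. For \eqref{eq:c2}, we first add a small multiple of $z$ to $r$, if needed, so that $\mathcal L(p^{(1)},r^{(1)})\ne0$. For $\hat f$, the condition reads
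\[
\mathcal L(p^{(0)},r^{(0)})+(c_0+c_1z_0)\,\mathcal L(p^{(1)},r^{(1)})=0.
\]
It can be satisfied because $c_0+c_1z_0$ takes every real value.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{An obstruction to stabilization}

Let $\gamma$ be the measure on $\R$ whose density $w$ vanishes for $E\le-R$ and is given for $E>-R$ by
\[
w(E)=\frac{\sqrt{E+R}}{\pi}\quad\text{(Dirichlet)},\qquad w(E)=\frac{\sqrt{E+R}}{\pi(E+\theta^2)}\quad\text{(Robin)},
\]
with an additional atom of mass $2|h|$ at $-\theta^2$ in the Robin case when $h<0$. This is the spectral measure associated with $\varphi$ on the half-line, although we only use its explicit form. Its support begins at $-T$, where
\begin{equation}\label{eq:T}
T=\theta^2\ \text{ in the Robin case with }h<0,\qquad T=R\ \text{ otherwise}.
\end{equation}

Let $\tilde\varphi=\cosh\kappa x$ in the Dirichlet case and $\tilde\varphi=-\sinh(\kappa x)/\kappa$ in the Robin case, so that $\tilde\varphi\varphi'-\tilde\varphi'\varphi=1$. In the two cases respectively, $\varphi'+\kappa\varphi$ equals $\e^{\kappa x}$ and $(\kappa+h)\e^{\kappa x}$, and the quotient $Y=(\tilde\varphi'+\kappa\tilde\varphi)/(\varphi'+\kappa\varphi)$ equals $\kappa$ and $-1/(\kappa+h)$. For any numbers $p,r$ and any $x$,
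\begin{equation}\label{eq:weyl}
(p\tilde\varphi'+r\tilde\varphi)-Y\,(p\varphi'+r\varphi)=\frac{r-\kappa p}{\varphi'+\kappa\varphi}.
\end{equation}
We call a real entire function $\Phi$ \emph{admissible} if $\Phi(-z^2)=O\bigl(|z|^{-2-2d}\e^{2|\real z|}\bigr)$ as $|z|\to\infty$. Such a function is integrable with respect to $\gamma$.

\begin{lemma}\label{lem:contour}
Let $\Phi$ be admissible. Let $\Psi$ be holomorphic in a neighborhood of $\{\real z\ge0\}$ and real on $[0,\infty)$. Assume that $\Psi(z)-\Phi(-z^2)Y=O(|z|^{-3})$ as $z\to\infty$ in $\real z\ge0$. Then
\[
\int\Phi\diff\gamma=\frac2\pi\int_0^\infty\omega\,\imag\Psi(i\omega)\diff\omega .
\]
\end{lemma}

\begin{proof}
For $c$ large, closing the contour to the right gives
\[
-\frac1{\pi i}\int_{c-i\infty}^{c+i\infty}\Psi(z)\,z\diff z=-\frac1{\pi i}\int_{c-i\infty}^{c+i\infty}\Phi(-z^2)\,Y z\diff z .
\]
Both integrands are $O(|z|^{-2})$ in vertical strips. Moving the first contour to the imaginary axis gives the right-hand side of the claim. In the second integral we take $\kappa$ as the variable, with $z\diff z=\kappa\diff\kappa$, and move the contour to the axis $\kappa=ik$. This axis contributes
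\[
\frac2\pi\int_0^\infty\Phi(k^2-R)\,k\,\imag Y\big|_{\kappa=ik}\diff k=\int\Phi(E)w(E)\diff E .
\]
A pole of $\kappa Y$ is met only in the Robin case with $h<0$. It lies at $\kappa=|h|$ and contributes $2|h|\Phi(-\theta^2)$.
\end{proof}

\begin{lemma}\label{lem:identity}
Let $f=pa+rb\in\F_n$ be Hurwitz, and define $\Pi$ by $\imag\bigl(r(i\omega)p(-i\omega)\bigr)=\omega\,\Pi(\omega^2)$ for $\omega\in\R$. Then $\Pi$ is a real polynomial of degree $n$ with positive leading coefficient, and every admissible $\Phi$ satisfies
\begin{equation}\label{eq:identity}
\int\Phi\diff\gamma=\frac2\pi\int_0^\infty\Phi(\omega^2)\,\frac{\omega^2\,\Pi(\omega^2)}{|f(i\omega)|^2}\diff\omega .
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of degree $n$ of $\Pi$ is $p_nr_{n+1}$. Put $\tilde f=p\,\tilde\varphi'(1,-z^2)+r\,\tilde\varphi(1,-z^2)$. By \eqref{eq:lower} and \eqref{eq:weyl}, $\tilde f/f-Y=O(|z|^{2d-1}\e^{-2\real z})$ in $\real z\ge0$. Thus Lemma~\ref{lem:contour} applies to $\Psi=\Phi(-z^2)\tilde f/f$. For $z=i\omega$, the functions $\varphi$ and $\tilde\varphi$ are real, so $\tilde\varphi\varphi'-\tilde\varphi'\varphi=1$ gives $\imag(\tilde f/f)=\omega\Pi(\omega^2)/|f|^2$.
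\end{proof}

The left-hand side of \eqref{eq:identity} does not depend on the controller, while the weight on the right changes sign at most $n$ times. We now look for functions $\Phi$ for which this is contradictory. Let $m$ be an odd positive integer. A \emph{test function of degree $m$} is a real entire function $G\not\equiv0$ whose zeros are all real and positive, and such that $E^mG(E)^2$ is admissible. Its order is at most $1/2$, so Hadamard's theorem gives
\begin{equation}\label{eq:hadamard}
G(E)=G(0)\prod_l\Bigl(1-\frac E{\zeta_l}\Bigr),\qquad \zeta_l>0,\qquad\sum_l\frac1{\zeta_l}<\infty .
\end{equation}
In particular, $|G(s)|\le|G(-s)|$ for $s\ge0$. We write $M_k=\int E^kG(E)^2\diff\gamma(E)$ for $0\le k\le m$.

\begin{lemma}\label{lem:moments}
If a test function of degree $m$ satisfies $M_m\le0$, then $M_k\le0$ for every odd $k\le m$.
\end{lemma}

\begin{proof}
\emph{Case 1: $\gamma$ has no atom.} The hypothesis forces $R>0$. Put $\varrho=wG^2$ and $H(s,\zeta)=\frac12\ln\bigl|\frac{\zeta+s}{\zeta-s}\bigr|$. For $0<s<R$,
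\[
\frac{1}{H(s,R)}\ln\frac{\varrho(s)}{\varrho(-s)}=1-2\,\frac{H(s,\theta^2)}{H(s,R)}-4\sum_l\frac{H(s,\zeta_l)}{H(s,R)} ,
\]
where the value $-\infty$ is allowed. The term with $\theta^2$ is present only in the Robin case, and $\theta^2\ge R$.

Consider the positive quotient $H(s,\zeta)/H(s,R)$. If $\zeta\ge R$, it is nonincreasing on $(0,R)$. Indeed, both of its terms vanish at $s=0$, and the quotient of their derivatives, $\zeta(R^2-s^2)/(R(\zeta^2-s^2))$, is nonincreasing. If $\zeta<R$, it is at least $1$ on $(0,\zeta]$ and decreasing on $(\zeta,R)$. Consequently, if $\varrho(s)>\varrho(-s)$ at some $s\in(0,R)$, then $s$ exceeds every $\zeta_l$ that is smaller than $R$, and the inequality persists on $[s,R)$.

For $s>R$ we have $\varrho(-s)=0$. There is thus $s_0\in[0,R]$ such that $\varrho(s)-\varrho(-s)$ is nonpositive on $(0,s_0)$ and nonnegative almost everywhere on $(s_0,\infty)$. Since $M_m\le0$, we have $s_0>0$. For odd $k\le m$,
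\[
M_k-s_0^{k-m}M_m=\int_0^\infty s^k\bigl(1-(s/s_0)^{m-k}\bigr)\bigl(\varrho(s)-\varrho(-s)\bigr)\diff s\le0 .
\]

\emph{Case 2: $\gamma$ has an atom.} Here $T=\theta^2>0$. Put $\varepsilon=h^2/T$ and $\xi=E^2/T^2$. It suffices to show that $M_{k+2}\le0$ implies $M_k\le0$ when $k\le m-2$ is odd. We use three estimates for $E>0$. First, $w(E)\le1/(\pi\sqrt T)$. Second, $w(E)\le w(-E)$ if $\xi\le1-2\varepsilon$. Indeed, $T-E\ge h^2$ in that range, and
\[
\pi^2\bigl(w(-E)^2-w(E)^2\bigr)=\Bigl(\frac1{T-E}-\frac1{T+E}\Bigr)\Bigl(1-\frac{2Th^2}{T^2-E^2}\Bigr)\ge0 .
\]
Third, with $\vartheta_l=T/(T+\zeta_l)$, convexity of the square gives
\[
\frac{G(E)^2}{G(-T)^2}\le\prod_l\bigl(\vartheta_l\sqrt\xi+1-\vartheta_l\bigr)^2\le\prod_l\bigl(1+\vartheta_l(\xi-1)\bigr)\le\exp\Bigl((\xi-1)\sum_l\vartheta_l\Bigr).
\]
Set $Z=\frac{k-1}2+\sum_l\vartheta_l\in(0,\infty)$ and $\delta=\min(\varepsilon,\frac12,\frac1Z)$. Since $M_{k+2}\le0$,
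\[
(1+\delta)M_k\le\int E^k(1+\delta-\xi)\,G(E)^2\diff\gamma(E).
\]
The integrand is nonpositive for $-T\le E<0$, and for $E>0$ with $\xi\ge1+\delta$. By the second estimate, the contribution of the points $E>0$ with $\xi\le1-2\varepsilon$ is compensated by that of their opposites. We keep the atom and the remaining positive points. Since $E^k\diff E=\frac12T^{k+1}\xi^{(k-1)/2}\diff\xi$ and $\xi\le\e^{\xi-1}$, the first and third estimates give
\[
(1+\delta)M_k\le T^{k+1/2}G(-T)^2\Bigl(\frac{\mathcal I}{2\pi}-2\delta\sqrt\varepsilon\Bigr),\qquad
\mathcal I=\int_{(1-2\varepsilon)_+}^{1+\delta}\e^{Z(\xi-1)}(1+\delta-\xi)\diff\xi .
\]
If $\delta=1/Z$, extending the integral to $-\infty$ gives $\mathcal I\le\e\delta^2$. Otherwise, the interval has length $3\delta$ and the exponential is at most $\e$, so $\mathcal I\le\frac92\e\delta^2$. As $\frac92\e<4\pi$ and $\delta\le\sqrt\delta\le\sqrt\varepsilon$, we conclude that $M_k\le0$.
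\end{proof}

\begin{proposition}\label{prop:obstruction}
If some test function of degree $m$ satisfies $M_m\le0$, then $\F_n$ contains no Hurwitz function for any $n\le m$.
\end{proposition}

\begin{proof}
Suppose that $f\in\F_n$ is Hurwitz, and let $E_1,\dots,E_k$ be the points of $(0,\infty)$ where $\Pi$ changes sign. Then $k\le n\le m$. Put $P(E)=\prod_i(E-E_i)$ if $k$ is odd, and $P(E)=E\prod_i(E-E_i)$ if $k$ is even. The degree of $P$ is odd and at most $m$, so $PG^2$ is admissible. Since $P\Pi\ge0$ on $(0,\infty)$, identity \eqref{eq:identity} gives $\int PG^2\diff\gamma>0$.

On the other hand, $P$ is monic, of odd degree, with nonnegative roots. Its odd powers therefore have nonnegative coefficients, and its even powers have nonpositive coefficients. The even moments are positive, and the odd moments are nonpositive by Lemma~\ref{lem:moments}. Hence $\int PG^2\diff\gamma\le0$, a contradiction.
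\end{proof}

\subsection{Construction of a Hurwitz function or of a test function}

Starting from $\varphi_0=\varphi$, define recursively, for $x>0$,
\begin{equation}\label{eq:rec}
\psi_j=\varphi_j(\cdot,0),\qquad y_j=\frac{\psi_j}{\int_0^x\psi_j^2},\qquad
\varphi_{j+1}=-\frac1E\Bigl(\varphi_j-y_j\int_0^x\psi_j\varphi_j\Bigr).
\end{equation}

\begin{lemma}\label{lem:darboux}
Each $\varphi_j$ is analytic in $(x,E)\in[0,\infty)\times\mathbb C$ and real for real $E$. For every $E$, the function $\varphi_j(\cdot,E)$ is a nontrivial solution on $(0,\infty)$ of an equation $-\varphi_j''+V_j(x)\varphi_j=E\varphi_j$, with $V_j$ real and analytic. Moreover, the following holds for every fixed $x>0$.
\begin{enumerate}
\item[(a)] $\varphi_j'(x,F)\varphi_j(x,E)-\varphi_j(x,F)\varphi_j'(x,E)=(E-F)\int_0^x\varphi_j(\cdot,E)\varphi_j(\cdot,F)$ for all $E,F\in\mathbb C$.
\item[(b)] $E^{2j}(\varphi_j,\varphi_j')^\top=\mathbf P_j(E)\,(\varphi,\varphi')^\top$, where $\mathbf P_j$ is a real polynomial matrix of degree $j$ in which the coefficient of $(-E)^j$ is lower triangular with unit diagonal.
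\item[(c)] Consider pairs $(p,r)$ of real polynomials in $E$ of degree less than $j$. The map sending $(p,r)$ to the first $2j$ Taylor coefficients of $p\varphi'+r\varphi$ at $E=0$ is a bijection onto $\R^{2j}$.
\item[(d)] $\W_j(x)=0$ if and only if $\psi_j(x)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first assertions, together with (a) and (b), by induction. They hold for $j=0$, with $V_0=-R$. Assume that they hold for $j$, and put $J=\int_0^x\psi_j\varphi_j$. By (a),
\begin{equation}\label{eq:J}
EJ=\psi_j'\varphi_j-\psi_j\varphi_j' .
\end{equation}
The bracket in \eqref{eq:rec} vanishes at $E=0$. If $\psi_j$ vanishes to order $k$ at $x=0$, then $y_jJ$ is analytic there, with value $\frac{2k+1}{k+1}\varphi_j(0,E)$. Thus $\varphi_{j+1}$ is analytic. It vanishes identically at $x=0$ if $\varphi_j$ does, or if $k=0$. One of these alternatives holds for $j=0$, so $\varphi_{j+1}(0,\cdot)=0$ at every step.

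Set $V_{j+1}=V_j-2(y_j\psi_j)'$. Differentiating twice gives $y_j''=V_{j+1}y_j$ and, by \eqref{eq:J},
\[
(\varphi_j-y_jJ)''=(V_{j+1}-E)\varphi_j-(y_j''-Ey_j)J=(V_{j+1}-E)(\varphi_j-y_jJ).
\]
This is the equation for $\varphi_{j+1}$, and (a) follows by integration from $0$. To see that $\varphi_{j+1}(\cdot,E)\not\equiv0$, write $\varphi_{j+1}=-\chi+y_j\int_0^x\psi_j\chi$ with $\chi=(\varphi_j-\psi_j)/E$, extended analytically to $E=0$. If $\varphi_{j+1}(\cdot,E)\equiv0$, then $\int_0^x\psi_j\chi\big/\int_0^x\psi_j^2$ has zero derivative, so $\chi$ is a multiple of $\psi_j$. This contradicts $-\chi''+V_j\chi=\varphi_j(\cdot,E)\not\equiv0$. Finally, (b) follows from \eqref{eq:J} and
\[
E^2\varphi_{j+1}=-E\varphi_j+y_j\,EJ,\qquad E^2\varphi_{j+1}'=-E\varphi_j'+E\,y_j\psi_j\varphi_j+y_j'\,EJ .
\]

We turn to (c). Letting $F\to E$ in (a) gives, for every $i$ and real $E$,
\begin{equation}\label{eq:mono}
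\varphi_i'\,\partial_E\varphi_i-\varphi_i\,\partial_E\varphi_i'=\int_0^x\varphi_i^2>0 .
\end{equation}
Hence two real linear combinations of $\varphi_i$ and $\varphi_i'$ vanish at $E=0$ to exact orders $0$ and $1$. Multiplying them by $E^{2i}$ for $i<j$ and using (b), we obtain functions of the form in (c) with every exact order $0,\dots,2j-1$. The map is thus onto, and its domain has dimension $2j$.

For (d), note that $\W_j(x)=0$ if and only if some nontrivial combination $\sum_{k\le2j}c_k\partial_x^k\varphi(x,E)$ is $O(E^{2j+1})$. Since $\partial_x^2\varphi=-(E+R)\varphi$, the vectors $(c_k)$ correspond bijectively to the expressions $p\varphi'+r\varphi$ with $\deg p<j$ and $\deg r\le j$. By (b), $E^{2j}\varphi_j$ is such an expression, with $\deg r=j$. By (c), its multiples are the only ones that are $O(E^{2j})$. It is $O(E^{2j+1})$ exactly when $\psi_j(x)=0$.
\end{proof}

\begin{proposition}\label{prop:alternative}
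If $\psi_j$ has no zero in $(0,1]$, then $\F_{2j}$ contains a Hurwitz function. Otherwise, there is a test function of degree $2j+1$ with $M_{2j+1}=0$.
\end{proposition}

\begin{proof}
We start with two consequences of Lemma~\ref{lem:darboux}(a). Taking $F=\bar E$ gives
\begin{equation}\label{eq:green}
\imag\bigl(\varphi_j'\,\overline{\varphi_j}\bigr)=-\imag E\int_0^x|\varphi_j|^2 .
\end{equation}
Taking $F=0$ gives Sturm's comparison principle:
\begin{equation}\label{eq:sturm}
\text{if $\psi_j$ has no zero in $(0,x_0)$ and $E<0$, then $\varphi_j(\cdot,E)$ has no zero in $(0,x_0]$.}
\end{equation}
Indeed, let $x_1\le x_0$ be the first positive zero of $\varphi_j(\cdot,E)$, and change signs so that both functions are positive on $(0,x_1)$. At $x_1$, the left-hand side of \eqref{eq:J} is then negative and its right-hand side is nonnegative.

\emph{Suppose that $\psi_j$ has no zero in $(0,1]$.} Choose $c>-\psi_j'(1)/\psi_j(1)$ and let
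\[
g(z)=\varphi_j'(1,-z^2)+(z+c)\,\varphi_j(1,-z^2).
\]
Assume that $g(z)=0$ with $\real z\ge0$. Then $\varphi_j(1,-z^2)\ne0$, because $\varphi_j$ and $\varphi_j'$ do not vanish together. By \eqref{eq:green},
\[
\imag z\,\Bigl(2\real z\int_0^1|\varphi_j|^2+|\varphi_j(1,-z^2)|^2\Bigr)=0,
\]
so $z$ is real. But by \eqref{eq:sturm} and \eqref{eq:mono}, the quotient $g(z)/\varphi_j(1,-z^2)$ is well defined and increasing on $[0,\infty)$, and it is positive at $0$. Hence $g$ is Hurwitz.

By Lemma~\ref{lem:darboux}(b), $z^{4j}g$ belongs to $\F_{2j}$. It remains to move its zero at the origin. Consider pairs $(p,r)$ of real polynomials in $z$ of degree less than $2j$. Lemma~\ref{lem:darboux}(c), applied to the even and odd parts, shows that the first $4j$ Taylor coefficients of $pa+rb$ at $z=0$ depend bijectively on $(p,r)$. The same is then true at $z=-\varepsilon$ for small $\varepsilon>0$, with a uniformly bounded inverse. We can therefore add to $z^{4j}g$ such a function $pa+rb$, with coefficients $O(\varepsilon)$, so that the sum $f_\varepsilon\in\F_{2j}$ vanishes to order $4j$ at $-\varepsilon$. By Rouch\'e's theorem, for $\varepsilon$ small, $f_\varepsilon$ has no other zero in a fixed small disc around $0$. By \eqref{eq:lower} and locally uniform convergence, it has no zero in the rest of $\{\real z\ge0\}$. Thus $f_\varepsilon$ is Hurwitz.

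\emph{Suppose that $\psi_j$ has a first zero $x_0$ in $(0,1]$.} Let $G(E)=\varphi_j(x_0,E)/E$. The zeros of $\varphi_j(x_0,\cdot)$ are real by \eqref{eq:green}, nonnegative by \eqref{eq:sturm}, and simple by \eqref{eq:mono}. So $G$ is entire and all its zeros are positive. By Lemma~\ref{lem:darboux}(b), $E^{2j+1}G=p\varphi'+r\varphi$ at $x_0$, where $p,r$ are real polynomials in $E$ with $\deg p<j=\deg r$. Then \eqref{eq:upper} gives
\[
G(-z^2)=O\bigl(|z|^{-2j-2-d}\e^{x_0|\real z|}\bigr),
\]
and $\Phi=E^{2j+1}G^2$ is admissible. Put $\Psi=G\,(p\tilde\varphi'+r\tilde\varphi)$, evaluated at $x_0$ and $E=-z^2$. By \eqref{eq:weyl},
\[
\Psi-\Phi Y=G\,\frac{r-\kappa p}{\varphi'+\kappa\varphi}=O(|z|^{-3})\qquad\text{in }\real z\ge0 .
\]
Since $\Psi$ is real on the imaginary axis, Lemma~\ref{lem:contour} yields $M_{2j+1}=0$.
\end{proof}

\subsection{Application to the stabilization of the system \eqref{eq:pde}}

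\begin{theorem}\label{thm:main}
Let $\lambda,\mu>0$ and $\sigma^+,\sigma^-,q\in\R$ be constants, and let $n\ge0$. The system \eqref{eq:pde} admits a stabilizing controller \eqref{eq:ctrl} of order $n$ if and only if the Wronskian $\W_{\lfloor n/2\rfloor}$ defined in \eqref{eq:wronskian} has no zero in $(0,1]$. Consequently,
\[
n_*=2\min\{j\ge0\mid \W_j\text{ has no zero in }(0,1]\}.
\]
\end{theorem}

\begin{proof}
Let $j=\lfloor n/2\rfloor$. By Lemma~\ref{lem:darboux}(d), $\W_j$ and $\psi_j$ have the same zeros in $(0,1]$. If there is one, Propositions~\ref{prop:alternative} and~\ref{prop:obstruction} show that $\F_n$ contains no Hurwitz function. If there is none, $\F_{2j}$ contains a Hurwitz function $f$, and $\F_{2j+1}$ contains $(z+1)f$. Proposition~\ref{prop:reduction} concludes the proof.
\end{proof}

We prove in Theorem~\ref{thm:growth} that the set in the formula for $n_*$ is never empty. In the Dirichlet case, the criterion depends only on $R$. If $R\le0$, then $\W_0=\varphi(\cdot,0)$ is positive and $n_*=0$. If $R>0$, the Dirichlet case is the case $q\sigma^+\le0$, and we obtain universal thresholds.

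\begin{corollary}\label{cor:lengths}
Let $\ell_j$ be the first positive zero of the Wronskian of the $2j+1$ functions $\sin x$, $x\cos x$, $x^2\sin x,\dots,x^{2j}\sin x$. Then $\pi=\ell_0<\ell_1<\ell_2<\cdots$. If $\sigma^+\sigma^->0$ and $q\sigma^+\le0$, the system \eqref{eq:pde} admits a stabilizing controller of order $n$ if and only if
\[
\sqrt{\frac{\sigma^+\sigma^-}{\lambda\mu}}<\ell_{\lfloor n/2\rfloor}.
\]
\end{corollary}

\begin{proof}
Here $\varphi=\sin(kx)/k$ with $k=\sqrt{E+R}$. The functions $\partial_E^l\varphi(x,0)$ are obtained from the functions $\partial_k^l\sin kx$ at $k=\sqrt R$ by an invertible triangular matrix. So $\W_j(x)$ is a nonzero multiple of the stated Wronskian, evaluated at $\sqrt R\,x$. Theorem~\ref{thm:main} gives the criterion, with $\ell_j=\infty$ if there is no zero. Theorem~\ref{thm:growth} below, whose proof does not use this corollary, shows that $n_*\to\infty$ as $R\to\infty$, so each $\ell_j$ is finite. Adding states to a controller gives $\ell_j\le\ell_{j+1}$. Equality is impossible: if $\psi_j(x)=0$ with $x>0$, then $\psi_{j+1}(x)=-\partial_E\varphi_j(x,0)\ne0$ by \eqref{eq:rec} and \eqref{eq:mono}.
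\end{proof}

\begin{remark}
The proof gives a design procedure. One computes $\mathbf P_j$ from \eqref{eq:rec}, solves a linear system of size $4j$ to obtain $f_\varepsilon$, and applies Step~3 of Proposition~\ref{prop:reduction} to recover $D$ and $N$. The function $f_\varepsilon$ comes from a partial pole placement, with a real root of multiplicity $4j$. Theorem~\ref{thm:main} shows that this procedure succeeds, for $\varepsilon$ small, whenever any controller of order $2j$ or $2j+1$ does. We make no claim about the size of the resulting decay rate.
\end{remark}

\section{Comparison with other criteria}\label{sec:comparison}

The criterion of \cite{BABM} tests one given proportional gain and allows variable couplings. Theorem~\ref{thm:main} requires constant couplings, but tests all controllers of a given order at once. As a check, take the example $(\sigma^+,\sigma^-,\frac1\lambda,\frac1\mu,\rho,q)=(2.3,-3.5,0.8,1.1,0.5,-0.7)$ of \cite{BABM}. It falls in the Robin case, with $\theta\approx0.0332$ and $h\approx-2.662$. The function $\W_0$ decreases on $[0,1]$ from $1$ to about $0.069$, so $n_*=0$, in agreement with the stability found there. Lemma~\ref{lem:char} gives $\Delta(0)\approx0.0357$, which is the value reported in \cite{BABM}.

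For $n=0$ and $q=1$, the condition that $\varphi(\cdot,0)$ has no zero in $(0,1]$ recovers the critical lengths of \cite[Theorem~1.1]{HWZ}. Theorem~\ref{thm:main} adds that no controller of order one increases these lengths. This includes proportional-integral and first-order lead or lag controllers.

The example of Bastin and Coron \cite[Section~5.6]{BC} is, with $c>0$ and $x\in[0,L]$,
\[
\partial_ty_1+\partial_xy_1+cy_2=0,\qquad\partial_ty_2-\partial_xy_2+cy_1=0,\qquad y_2(t,L)=y_1(t,L),
\]
with input $y_1(t,0)$ and output $y_2(t,0)$. The change of variable $x\mapsto1-x/L$ gives \eqref{eq:pde} for $(u,v)=(y_2,y_1)$, with $q=1$ and $\alpha=\beta=-cL$. By Corollary~\ref{cor:lengths}, order $n$ suffices if and only if $cL<\ell_{\lfloor n/2\rfloor}$. For instance, $\ell_1$ is the first positive root of
\[
x\sin x+\sin^2x\cos x=2x^2\cos x .
\]
Table~\ref{tab} lists the first cases. The decimal values in this section are numerical approximations and are not used in any proof.

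\begin{table}[ht]
\centering
\caption{Least order of a stabilizing controller for the Bastin--Coron example}\label{tab}
\begin{tabular}{lc}
\toprule
Range of $cL$ & $n_*$\\
\midrule
$0<cL<\pi$ & $0$\\
$\pi\le cL<\ell_1\approx4.60$ & $2$\\
$\ell_1\le cL<\ell_2\approx6.02$ & $4$\\
$\ell_{j-1}\le cL<\ell_j$ & $2j$\\
\bottomrule
\end{tabular}
\end{table}

The least order cannot be read off from a count of unstable roots. Take $\pi<cL<2\pi$ and a proportional gain $\rho<1$ close to $1$. By \eqref{eq:green}, the zeros of $\Delta$ in $\real z\ge0$ are real. They are the zeros of $\ch/\sh+\frac{1+\rho}{1-\rho}(z+cL)$, which is positive at $0$ and increasing on each side of its only positive pole. So exactly one unstable eigenvalue remains. Yet at least six states are needed to stabilize the system when $\ell_2\le cL<2\pi$.

\section{Growth of the least order}\label{sec:growth}

Let $\eta(x)=\sqrt{1+x^2}+\ln\bigl(x/(1+\sqrt{1+x^2})\bigr)$ for $x>0$. We have $\eta'\ge1$, and the unique zero of $\eta$ is the Laplace limit constant $\Lambda=0.6627\ldots$ By Debye's uniform expansion \cite[(10.41.3)]{NIST}, there is $\nu_0$ such that
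\begin{equation}\label{eq:debye}
I_\nu(x)\asymp(\nu^2+x^2)^{-1/4}\,\e^{\nu\eta(x/\nu)}\qquad(\nu\ge\nu_0,\ x>0),
\end{equation}
with absolute constants. The exponent $\nu\eta(x/\nu)$ is at most $x-\Lambda\nu$ if $x\le\Lambda\nu$, and at least $x-\Lambda\nu$ if $x\ge\Lambda\nu$.

\begin{theorem}\label{thm:growth}
For every system \eqref{eq:pde}, $n_*$ is finite. Moreover, there is an absolute constant $K$ such that, whenever $\sigma^+\sigma^-\ge0$,
\[
\Bigl|\,n_*-\frac{\sqrt T}{\Lambda}\Bigr|\le K\ln(2+T),
\]
where $T$ is given by \eqref{eq:T}. In particular, $\ell_j=2\Lambda j+O(\ln j)$ as $j\to\infty$.
\end{theorem}

\begin{proof}
Below, $K$ denotes absolute constants that may change from line to line.

\emph{Step 1: a pointwise bound.} Let $G$ be a test function of degree $m\ge3$. Put $\nu=m-\frac32$ and $Q=\int_0^\infty E^\nu G^2\diff E\in(0,\infty)$. The entire function $\xi\mapsto G(\xi\cdot\xi)$ of $2\nu+2$ variables is $O(\e^{|\imag\xi|})$, because $|\imag\sqrt{\xi\cdot\xi}|\le|\imag\xi|$. Its squared norm in $L^2(\R^{2\nu+2})$ is $\Omega Q/2$, where $\Omega=2\pi^{\nu+1}/\Gamma(\nu+1)$ is the area of the unit sphere. By the Paley--Wiener and Plancherel theorems,
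\[
G(\xi\cdot\xi)=\int_{|y|\le1}F(y)\,\e^{i\xi\cdot y}\diff y,\qquad F\text{ radial},\qquad\|F\|_{L^2}^2=\frac{\Omega Q}{2(2\pi)^{2\nu+2}} .
\]
For $s>0$, the mean of $\e^{\sqrt s\,y_1}$ over a centered sphere of radius at most one is at most $\Gamma(\nu+1)(2/\sqrt s)^\nu I_\nu(\sqrt s)$. The unit ball has volume $\Omega/(2\nu+2)$. The Cauchy--Schwarz inequality and \eqref{eq:hadamard} thus give
\begin{equation}\label{eq:pointwise}
s^\nu G(s)^2\le s^\nu G(-s)^2\le\frac{Q\,I_\nu(\sqrt s)^2}{4\nu+4}\qquad(s>0).
\end{equation}

\emph{Step 2: finiteness.} If $m$ is odd and $m<n_*$, Theorem~\ref{thm:main} and Proposition~\ref{prop:alternative} provide a test function of degree $m$ with $M_m=0$. Choose $S\ge\max(1,T)$ and $c>0$ such that $w(E)\ge cE^{-3/2}$ for $E\ge S$. For $m\geq3$, \eqref{eq:pointwise} gives
\[
0=M_m\ge Q\Bigl(c-\bigl(cS+S^{3/2}\gamma([-S,0])\bigr)I_\nu(\sqrt S)^2\Bigr).
\]
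Since $I_\nu(\sqrt S)\to0$ as $\nu\to\infty$, such $m$ are bounded. Hence $n_*<\infty$.

\emph{Step 3: upper bound.} From now on $R\ge0$. We may assume that $n_*\ge4$. Take $m=n_*-1$ and $G$ as in Step~2. The equality $M_m=0$ forces $T>0$.

In the Dirichlet case, and in the Robin case with $h>0$, we have $\diff\gamma=\chi\diff\gamma_0$. Here $\gamma_0$ is the Robin measure with $h=0$ and the same $R$, and $\chi$ is $E+R$ or $(E+R)/(E+\theta^2)$. This factor is nondecreasing on $(-R,\infty)$, so $E^m(\chi(E)-\chi(0))\ge0$, and therefore $\int E^mG^2\diff\gamma_0\le0$. We may thus assume that $M_m\le0$ for a Robin measure with $h\le0$, $R\geq0$, and $R+h^2=T$.

Such a measure satisfies $\gamma([-T,0])\le2|h|+\frac2\pi\sqrt R\le3\sqrt T$, and $E^{3/2}w(E)\ge1/(\pi(1+T))$ for $E\ge1$. By \eqref{eq:pointwise}, $\int_0^1E^\nu G^2\diff E\le Q/2$. Comparing the positive and negative parts of $M_m$, we get
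\[
\frac{Q}{2\pi(1+T)}\le3\,T^2\,Q\,I_\nu(\sqrt T)^2 .
\]
By \eqref{eq:debye}, this implies $\Lambda\nu\le\sqrt T+K\ln(2+T)$, which is the upper bound.

\emph{Step 4: lower bound.} We may assume that $T$ is large. For $m$ odd, put now $\nu=m+2$ and $G(E)=E^{-\nu/2}J_\nu(\sqrt E)$. The zeros of $J_\nu$ are real and $E^mG^2=E^{-2}J_\nu(\sqrt E)^2$, so $G$ is a test function of degree $m$ in both cases.

In the Robin case with $h>0$, the measure $(E+\theta^2)\diff\gamma$ is the Dirichlet measure. By the monotonicity argument of Step~3, it suffices to prove $M_m\le0$ for the latter. In all other cases, $w(E)\le\sqrt{E+T}$ for $E>0$, and $\gamma([-T,1-T])\ge\frac1{10}$. Indeed, this mass is $\frac2{3\pi}$ in the Dirichlet case. In the Robin case, it is at least $1$ if $h\le-\frac12$, and at least $\frac2\pi\int_{1/2}^{\sqrt3/2}\frac{k^2\diff k}{k^2+h^2}\ge\frac1{10}$ if $-\frac12<h\le0$. Since $|J_\nu(x)|\le\min(1,x^3)$ for $x>0$, we obtain
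\[
M_m\le K\sqrt T-\frac{I_\nu(\sqrt{T-1})^2}{10\,T^2}.
\]
By \eqref{eq:debye}, the right-hand side is negative when $\nu_0\le\nu\le\sqrt T/\Lambda-K\ln T$. For these values, Propositions~\ref{prop:obstruction} and~\ref{prop:reduction} give $n_*>m$, which is the lower bound.

Finally, $n_*=2j+2$ in the Dirichlet case with $\sqrt R=\ell_j$. This gives the estimate of $\ell_j$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $2\times2$ hyperbolic systems with constant velocities and constant cross-couplings, we characterized the existence of a stabilizing collocated linear time-invariant controller of any prescribed order. The criterion asks whether one elementary function vanishes on $(0,1]$. Each outcome is constructive: it yields either a controller or a test function that excludes all controllers of that order.

The proof relies on the evenness in $z$ of the functions $a$ and $b$, and on the explicit form of the measure $\gamma$. It does not cover spatially varying couplings, diagonal source terms, a prescribed decay rate, or measurements at the opposite boundary. Determining the least order in those settings is left open.

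\end{document}
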